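\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumptions}{Assumptions}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\SC}{\operatorname{SC}}

\begin{document}

\title{Sharp bounds on the contribution of cycles to the small-signal stability of lossless inverter-based power grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Line-wise stability certificates for inverter-based grids ignore the stabilizing effect of network cycles. Numerical studies suggest that little is lost. We determine how much can be lost in lossless grids of any size and topology, with passive droop-controlled inverters and line angles below $90^\circ$.
Under a nodal condition that holds, for example, at flat voltage without shunts, every stable operating point passes the cycle-free test once its line angles are divided by $(4+2\sqrt5)^{1/2}\approx2.91$. Without loop flows and for line angles up to $60^\circ$, the factor is $2\sqrt2$. Ladder networks show that both constants are optimal. If all phases lie in an interval of length $\Theta<\pi/2$, the factor is at most $\sqrt{1+\Theta^2}$, which is optimal to second order in $\Theta$. In contrast, the effect of cycles on the critical droop gain is unbounded.
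For shuntless grids with voltages within $10\%$ of nominal, we obtain a bounded gap without the nodal condition. For line angles up to $60^\circ$, stability of such grids is then decided, up to absolute constants, by the largest ratio of reactive losses to short-circuit power over all regions.
\end{abstract}

\section{Introduction}

As synchronous generators retire, the task of keeping the power grid stable passes to large numbers of grid-forming inverters. No operator holds a complete model of all these devices. Grid codes must therefore rest on conditions that can be checked bus by bus or line by line. Such conditions are only sufficient, and an operator who adopts them needs to know how much transfer capacity they give away.

Ba\v{c}i\'c et al.~\cite{bacic} recently made this question precise for lossless grids. They showed that stability is equivalent to $\Upsilon+\Upsilon_{\rm cycle}\succ0$. The sparse matrix $\Upsilon$ is the source of their local certificates. The nonlocal matrix $\Upsilon_{\rm cycle}\succeq0$ collects the effect of the cycles, and it hardly moves the stability boundary in three IEEE test cases. Three examples cannot tell us, however, whether a large meshed grid may remain stable far beyond the loading at which $\Upsilon\succ0$ fails.

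Here we bound this gain for all topologies and find the optimal constants. We measure loading by scaling the line angles, which stay below $90^\circ$, at fixed voltage magnitudes. Suppose that a nodal stiffness, defined in~\eqref{eq:kappa}, is nonnegative. Then cycles increase the admissible loading by a factor of at most $(4+2\sqrt5)^{1/2}$. The factor is $2\sqrt2$ for operating points without loop flows and with line angles up to $60^\circ$, and it tends to one with the total spread of the phases (theorem~\ref{thm:main}). Both constants are best possible (theorem~\ref{thm:sharp}). They are also the exact worst-case price of certifying stability line by line (corollary~\ref{cor:price}).

The proof turns the sufficient cycle-free criterion into a necessary one. For shuntless grids with voltages within $10\%$ of nominal, the same idea works without the stiffness condition. It yields a necessary condition and a sufficient condition for stability in terms of one regional short-circuit ratio, with thresholds that do not depend on the network (theorem~\ref{thm:band} and corollary~\ref{cor:region}).

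Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:problem} fixes the model. Section~\ref{sec:main} proves the upper bounds. Section~\ref{sec:local} treats line-wise and regional certificates. Section~\ref{sec:examples} constructs the extremal networks and applies the results to the convexity of the energy function.

\section{Literature Review}\label{sec:lit}

Most work on decentralized stability aims at enlarging the certified region. After the centralized analysis of droop control in~\cite{schiffer}, certificates were derived for single buses~\cite{niehues}, single lines~\cite{wang} and clusters~\cite{cluster}, and the search for multipliers was cast as a semidefinite program~\cite{sdp}. The distance to the true stability boundary is usually measured numerically~\cite{bacic,opf}. Peng and Liu~\cite{peng} give a general framework for the conservatism caused by limited information, based on indistinguishable systems.

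\begin{table*}[t]
\centering
\caption{Results on the gap between the exact and the cycle-free criterion in lossless grids with variable voltages.}
\label{tab:lit}
\renewcommand{\arraystretch}{1.3}
\footnotesize
\begin{tabular}{p{3.2cm}p{5cm}p{8.2cm}}
\hline\hline
\textbf{Reference} & \textbf{Setting} & \textbf{Gap on meshed graphs}\\
\hline
Dvijotham et al.~\cite{dlc} & energy function, PV and PQ buses & small in examples; analysis left open\\
Ba\v{c}i\'c et al.~\cite{bacic} & passive inverters with $q$-$v$ droop & exact formula for the cycle term; small effect in three test cases\\
This work & as in~\cite{bacic}, nonnegative nodal stiffness & optimal factor $(4+2\sqrt5)^{1/2}$; optimal factor $2\sqrt2$ without loop flows and for line angles up to $60^\circ$\\
This work & as in~\cite{bacic} or~\cite{dlc}, no shunts, $0.9\le v_i\le1.1$ & factor at most $5$ in line angles and logarithmic voltages\\
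\hline\hline
\end{tabular}
\end{table*}

The two closest works are listed in Table~\ref{tab:lit}. Without droop terms, and up to a diagonal scaling, $\Upsilon$ already appears in the work of Dvijotham, Low and Chertkov~\cite{dlc}. There it describes a domain on which the energy function is convex. They prove that the description is exact on trees and leave the gap on meshed networks open~\cite[Remark~3]{dlc}. Reference~\cite{bacic} identifies the missing term and links it to the dynamics. We know of no earlier bound on the gap that is independent of the topology.

Grid strength has been related to stability through the generalized short-circuit ratio~\cite{gscr}, derived for converters with similar dynamics, and through a sufficient condition for the decoupled reactive power flow~\cite{collapse}. Corollary~\ref{cor:region} is two-sided and covers heterogeneous devices with coupled angles and voltages, at the price of a constant factor.

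Several of our tools are borrowed. Sines and cosines of the equilibrium phases are standard test vectors for oscillator networks, see e.g.~\cite{ling}. The coupled amplitude and phase wave used below resembles the Eckhaus mode of the Ginzburg--Landau equation~\cite{eckhaus}. The splitting in lemma~\ref{lem:lines} is the factor-width-two argument of~\cite{boman}. The passage from eigenvalues to regions is Maz'ya's capacitary inequality~\cite{mazya}, for which we adapt Hansson's proof~\cite{hansson}.

\section{Problem Statement}\label{sec:problem}

\subsection{Variables and network model}

We consider a connected, lossless, static network with $n\ge2$ buses. A line $e=(i,j)$ has susceptance $B_e=B_{ij}>0$, and $B_{ii}=B_{ii}^{\rm shunt}-\sum_{j\ne i}B_{ij}<0$. An operating point has voltages $V_i=v_ie^{\jj\varphi_i}$. The \emph{line angle} $\theta_e$ is $\varphi_i-\varphi_j$ reduced modulo $2\pi$. Throughout, we assume $|\theta_e|<\pi/2$.

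The operating point has \emph{no loop flows} if the line angles sum to zero around every cycle. We then choose real phases with $\theta_e=\varphi_i-\varphi_j$. It has \emph{spread} at most $\Theta$ if all phases can be chosen in an interval of length $\Theta$.

For a line $e=(i,j)$ and a vector $z$, we write
\begin{gather*}
K_e=B_ev_iv_j,\qquad y_e=1-\cos\theta_e,\\
z_e^-=z_i-z_j,\qquad z_e^+=z_i+z_j .
\end{gather*}
The index $e$ is dropped when the line is fixed. For a real symmetric matrix $A$, we write $A[z]=z^HAz$.

\subsection{Device model and exact criterion}

Every bus carries a device with an effective $q$-$v$ droop gain $k_i>0$. Let $\tilde D_i(s)$ be its transfer function from $-(\delta p_i,\ \delta q_i+\delta u_i/k_i)$ to $(\delta\dot\varphi_i,\delta\dot u_i)$. Here $u_i=\ln v_i$, the injected powers are $p_i$ and $q_i$, and $\delta$ denotes the deviation from the operating point.

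\begin{assumptions}\label{ass}
Each $\tilde D_i$ is real-rational, proper and stable. On the closed right half-plane, its inverse exists, has no poles, and has a uniformly positive definite Hermitian part.
\end{assumptions}

Put $R_i=1/k_i-2B_{ii}v_i^2$. For perturbations $x$ of the phases and $z$ of the logarithmic voltages, define
\begin{align}
\Xi[x,z]={}&\sum_iR_i|z_i|^2+\sum_eK_e\Big(\cos\theta_e\,|x_e^-|^2\nonumber\\
&+2\sin\theta_e\,\Re\big(\overline{x_e^-}z_e^+\big)-\cos\theta_e\,|z_e^+|^2\Big).\label{eq:Xi}
\end{align}
We use one result about the dynamics~\cite[Theorem~1]{bacic}. Under assumptions~\ref{ass}, the linearized system is asymptotically stable modulo a uniform phase shift if and only if $\Xi\succeq0$ and the kernel of $\Xi$ is spanned by $(x,z)=(\mathbf 1,0)$. We call such an operating point \emph{stable}. At a stable point, $\Xi[x,z]>0$ for all complex $x$ and all complex $z\neq0$.

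Completing the square in~\eqref{eq:Xi} gives
\begin{equation}
\Xi[x,z]=\Upsilon[z]+\sum_eK_e\cos\theta_e\,\big|x_e^-+\tan\theta_e\,z_e^+\big|^2,\label{eq:square}
\end{equation}
where
\[
\Upsilon[z]=\sum_iR_i|z_i|^2-\sum_eW_e|z_e^+|^2,\qquad W_e=K_e\sec\theta_e .
\]
The minimum over $x$ of the last sum in~\eqref{eq:square} is the cycle term $\Upsilon_{\rm cycle}[z]$ of~\cite{bacic}. It vanishes on trees. The \emph{cycle-free criterion} $\Upsilon\succ0$ implies stability.

\subsection{Loading}

Let $\Upsilon_t$, for $0\le t\le1$, be the matrix $\Upsilon$ with every $\theta_e$ replaced by $t\theta_e$. Without loop flows, $\Upsilon_t$ belongs to the operating point with phases $t\varphi_i$, the same voltage magnitudes, and correspondingly adjusted setpoints. In the linear power flow approximation, this multiplies all active injections by $t$. With loop flows, $\Upsilon_t$ is simply the certificate evaluated at reduced line angles.

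Define the \emph{nodal stiffness}
\begin{equation}
\kappa_i=R_i-2\sum_{e\ni i}K_e=\frac1{k_i}-2\sum_{j=1}^nB_{ij}v_iv_j\label{eq:kappa}
\end{equation}
and the forms
\[
L[z]=\sum_eK_e|z_e^-|^2,\quad N_t[z]=\sum_eK_e\big(\sec(t\theta_e)-1\big)|z_e^+|^2 .
\]
Since $|z_e^+|^2+|z_e^-|^2=2|z_i|^2+2|z_j|^2$, we have
\[
\Upsilon_0=\operatorname{diag}(\kappa)+L,\qquad \Upsilon_t=\Upsilon_0-N_t,
\]
and
\begin{align}
\Xi[x,z]&=\sum_i\kappa_i|z_i|^2+\sum_eK_eh_e,\label{eq:split}\\
h&=|z^-|^2+y|z^+|^2+\cos\theta\,|x^-|^2+2\sin\theta\,\Re\big(\overline{x^-}z^+\big).\nonumber
\end{align}
Our problem is to find the largest $t$ for which stability implies $\Upsilon_t\succ0$.

The voltage profile enters the answer through a number $\alpha\ge1$ with
\begin{equation}
L\preceq\alpha\Upsilon_0 .\label{eq:alpha}
\end{equation}
Such a number exists whenever $\Upsilon_0\succ0$, that is, whenever the voltage profile is stable at zero line angles. Otherwise no $\Upsilon_t$ is positive definite. We can take $\alpha=1$ exactly when all $\kappa_i\ge0$. This holds for all droop gains in a shuntless grid with equal voltage magnitudes, where $\kappa_i=1/k_i$.

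\section{Fundamental Stability Results}\label{sec:main}

\subsection{Perturbations that respect all cycles}

Suppose that $\Upsilon[g]<0$ for a real vector $g$. By~\eqref{eq:square}, the natural destabilizing perturbation has $z=g$ and $x_e^-=-\tan\theta_e\,g_e^+$. On a meshed graph, no such $x$ need exist. We therefore use $g$ only as an envelope and modulate it with functions of the bus phases. The result is defined on buses, so it satisfies every cycle constraint. Its energy can still be bounded one line at a time.

\begin{lemma}\label{lem:wave}
Define $\mu$ and $C_0$ in the following three cases.
\begin{enumerate}
\item[(a)] In general, $\mu=(5+\sqrt5)/2$ and $C_0^2=4+2\sqrt5$.
\item[(b)] If there are no loop flows and all $|\theta_e|\le\pi/3$, then $\mu=4$ and $C_0^2=8$.
\item[(c)] If the spread is at most $\Theta<\pi/2$, then $\mu=C_0^2=1+\Theta^2$.
\end{enumerate}
In each case, for every $g\in\mathbb R^n$ with $g\ge0$ there are $x,z\in\mathbb C^n$ with $|z_i|=g_i$ such that every line satisfies
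\begin{equation}
h\le\mu\big((g^-)^2-\chi\,(g^+)^2\big),\qquad \chi=\sec(\theta/C_0)-1 .\label{eq:line}
\end{equation}
\end{lemma}

\begin{proof}
Both sides of~\eqref{eq:line} are independent of the orientation of the line, so we assume $\theta\ge0$. Write $G=g_ig_j\ge0$.

In cases (a) and (b), we take
\begin{equation}
z_i=g_ie^{\jj m\varphi_i},\qquad x_i=\jj c\,z_i,\qquad c=\sqrt{\mu-1},\label{eq:wave}
\end{equation}
with $m=1$ in (a) and $m=\sqrt3/2$ in (b). In both cases $z_i\overline{z_j}=Ge^{\jj m\theta}$. Hence
\begin{align*}
|z^\pm|^2&=(g^-)^2+2G(1\pm\cos m\theta),\\
\Re\big(\overline{x^-}z^+\big)&=-2cG\sin m\theta .
\end{align*}
Substitution gives $h=\big(\mu-(\mu-2)y\big)(g^-)^2-fG$, where
\[
f=4c\sin\theta\sin m\theta-2\mu\cos\theta\,(1-\cos m\theta)-4y .
\]
As $(g^+)^2=(g^-)^2+4G$, it suffices to prove
\begin{equation}
\mu\chi\le(\mu-2)y\qquad\text{and}\qquad4\mu\chi\le f .\label{eq:two}
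\end{equation}
With $X=\theta^2/(2C_0^2)$, the bound $\cos(\theta/C_0)\ge1-X$ gives
\begin{equation}
\chi\le X+\frac{X^2}{1-X}.\label{eq:chi}
\end{equation}

\emph{Case (a).} For $m=1$ and any $c$, with $\mu=1+c^2$,
\begin{equation}
f=2y\,(4c-3-c^2)+2y^2(c-1)^2 .\label{eq:f1}
\end{equation}
Here $c=(1+\sqrt5)/2$, so that $4c-3-c^2=2\mu/C_0^2$ and $(c-1)^2/(2\mu)>0.0527$. Thus
\[
f/(4\mu)\ge y/C_0^2+0.0527\,y^2 .
\]
The series $\theta^2=\arccos^2(1-y)=2y+y^2/3+\cdots$ has nonnegative coefficients and equals $\pi^2/4$ at $y=1$. Therefore
\begin{equation}
\theta^2\le2y+(\pi^2/4-2)y^2\le\pi^2y/4 .\label{eq:theta-y}
\end{equation}
It follows that $X\le y/C_0^2+0.0276\,y^2$ and $X\le0.1457\,y$. By~\eqref{eq:chi},
\[
\chi\le y/C_0^2+(0.0276+0.0249)\,y^2\le f/(4\mu).
\]
This also gives $\chi\le0.18\,y$, while $(\mu-2)/\mu>0.44$. Both parts of~\eqref{eq:two} follow.

\emph{Case (b).} Now $c=2m$, and
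\begin{align*}
f={}&4(1+m)\cos\big((1-m)\theta\big)+4(1-m)\cos\big((1+m)\theta\big)\\
&-4\cos\theta-4 .
\end{align*}
We bound the first two cosines from below by their Taylor polynomials of degree six, and the third from above by its Taylor polynomial of degree four. Since $\theta^2<1.1$,
\[
f\ge\theta^2+\tfrac5{48}\theta^4-\tfrac{181}{5760}\theta^6\ge\theta^2+0.069\,\theta^4 .
\]
By~\eqref{eq:chi},
\[
16\chi\le\theta^2+\frac{\theta^4}{16-\theta^2}\le\theta^2+0.068\,\theta^4\le f .
\]
Moreover, $\chi\le\theta^2/14\le y/2$ by~\eqref{eq:theta-y}. This proves~\eqref{eq:two}.

\emph{Case (c).} Shift the phases into $[-\Theta/2,\Theta/2]$, and take $z=g$ and $x_i=-2\varphi_ig_i$. With $\sigma=\varphi_i+\varphi_j$, we have
\[
x^-=-\theta g^+-\sigma g^-,\qquad \theta+|\sigma|\le\Theta .
\]
The right side of~\eqref{eq:line} minus the left side equals
\begin{equation}
(\Theta^2-\sigma^2\cos\theta)(g^-)^2+2\sigma(\sin\theta-\theta\cos\theta)g^-g^++E(g^+)^2,\label{eq:diff}
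\end{equation}
where $E=2\theta\sin\theta-\theta^2\cos\theta-y-\mu\chi$. The first three terms of $E$ sum to
\[
\int_0^\theta(1+s^2)\sin s\,ds\ge\frac{\theta^2}2+\frac{5\theta^4}{24}-\frac{\theta^6}{36}.
\]
For $0\le s\le0.85$ we have $\sec s\le1+s^2/2+5s^4/24+s^6/8$. Indeed, the secant series has nonnegative coefficients, so it is enough to check $s=0.85$, where the two sides are $1.515\ldots$ and $1.517\ldots$. We apply this with $s=\theta/\sqrt\mu\le\Theta/\sqrt{1+\Theta^2}<0.85$. Using $\theta\le\Theta$, we obtain
\[
E\ge\frac{\theta^4\Theta^2}{\mu}\Big(\frac5{24}-\frac\mu{36}-\frac1{8\mu}\Big)\ge\frac{\theta^4\Theta^2}{63}.
\]
The last step holds because $1\le\mu\le3.5$, and on this interval the bracket is concave and at least $1/18$ at both ends.

From $\Theta\ge\theta+|\sigma|$ we get $\Theta^2-\sigma^2\cos\theta\ge2\theta|\sigma|$ and $\Theta^2\ge4\theta|\sigma|$. The two diagonal coefficients in~\eqref{eq:diff} are therefore nonnegative, and their product is at least
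\[
\tfrac8{63}\sigma^2\theta^6\ge\tfrac19\sigma^2\theta^6\ge\sigma^2(\sin\theta-\theta\cos\theta)^2 .
\]
Hence~\eqref{eq:diff} is nonnegative.
\end{proof}

\subsection{A converse of the cycle-free criterion}

Summing~\eqref{eq:line} over all lines gives our main result.

\begin{theorem}\label{thm:main}
Consider a stable operating point, and let $\alpha\ge1$ satisfy~\eqref{eq:alpha}. Then $\Upsilon_t\succ0$ for all $0\le t\le1/C$, where
\begin{enumerate}
\item[(a)] $C=\sqrt{(4+2\sqrt5)\,\alpha}$ in general;
\item[(b)] $C=\sqrt{2+6\alpha}$ if there are no loop flows and all $|\theta_e|\le\pi/3$;
\item[(c)] $C=\sqrt{1+\alpha\Theta^2}$ if the spread is at most $\Theta<\pi/2$.
\end{enumerate}
In particular, if all $\kappa_i\ge0$, one may take $C=(4+2\sqrt5)^{1/2}$, $C=2\sqrt2$ and $C=\sqrt{1+\Theta^2}$, respectively.
\end{theorem}

\begin{proof}
The off-diagonal entries of $\Upsilon_t$ are nonpositive. Replacing the entries of a real vector by their absolute values thus does not increase the form. It suffices to show $\Upsilon_t[g]>0$ for nonzero $g\ge0$.

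Take $\mu$, $C_0$, $x$ and $z$ from lemma~\ref{lem:wave}, and put $\Lambda=(1+(\mu-1)\alpha)/\mu$. Then $1\le\Lambda\le\alpha$. Stability, \eqref{eq:split}, \eqref{eq:line} and~\eqref{eq:alpha} give
\begin{align*}
0<\Xi[x,z]&\le\Upsilon_0[g]+(\mu-1)L[g]-\mu N_{1/C_0}[g]\\
&\le\mu\big(\Lambda\Upsilon_0[g]-N_{1/C_0}[g]\big).
\end{align*}
In all three cases $C^2\ge\Lambda C_0^2$, so $(tC_0)^2\le1/\Lambda\le1$. The function $(\sec s-1)/s^2$ increases on $(0,\pi/2)$. Therefore
\[
N_t[g]\le(tC_0)^2N_{1/C_0}[g]\le N_{1/C_0}[g]/\Lambda<\Upsilon_0[g],
\]
which means $\Upsilon_t[g]>0$.
\end{proof}

For $\kappa_i\ge0$, these constants do not depend on the number of buses or cycles, the susceptances, the droop gains or the device dynamics.

\section{Local stability certificates}\label{sec:local}

\subsection{The price of certifying line by line}

A \emph{line-wise certificate} is a decomposition $\Xi=\sum_e\Xi_e$ of the following kind. Each $\Xi_e$ is a positive semidefinite form in the four variables $x_i,x_j,z_i,z_j$ of its line, and it vanishes only when $x_i=x_j$ and $z_i=z_j=0$. The nodal terms may be shared among the lines in any way. The line criteria of~\cite{bacic} and, in strict form, of~\cite{wang} are of this type.

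\begin{lemma}\label{lem:lines}
The following statements are equivalent:
\begin{enumerate}
\item $\Upsilon\succ0$;
\item there are weights $c_{ij}>0$ with $\sum_jc_{ij}=1$, where $j$ runs over the neighbors of $i$, such that every line satisfies the criterion of~\cite[Corollary~4]{bacic},
\begin{equation}
\frac1{W_e}>\frac1{c_{ij}R_i}+\frac1{c_{ji}R_j};\label{eq:edge}
\end{equation}
\item a line-wise certificate exists.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume 1). By the Perron--Frobenius theorem, the lowest eigenvector $g$ of $\Upsilon$ can be taken strictly positive. Then $R_ig_i>\sum_{e\ni i}W_eg_e^+$. Choose $c_{ij}$ proportional to $W_eg_e^+$. This gives $1/(c_{ij}R_i)<g_i/(W_eg_e^+)$, and adding the inequalities for the two ends yields~\eqref{eq:edge}.

Assume 2), and set
\begin{equation}
\Xi_e=K\cos\theta\,(x^-+\tan\theta\,z^+)^2+a_{ij}z_i^2+a_{ji}z_j^2-W(z^+)^2\label{eq:block}
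\end{equation}
with $a_{ij}=c_{ij}R_i$. These forms sum to $\Xi$ by~\eqref{eq:square}. By~\eqref{eq:edge} and the Cauchy--Schwarz inequality, the last three terms are together positive definite in $(z_i,z_j)$. This proves 3).

Assume 3). Each $\Xi_e$ is then a positive definite form in $(x^-,z_i,z_j)$. The monomials $x_ix_j$, $x_iz_j$, $x_jz_i$ and $z_iz_j$ occur in no other summand, so their coefficients are those of $\Xi$. This forces the form~\eqref{eq:block} with some numbers $a_{ij}$, and $\sum_ja_{ij}=R_i$. Setting $x^-=-\tan\theta\,z^+$ separately in each $\Xi_e$ and summing gives $\Upsilon[z]>0$ for $z\ne0$.
\end{proof}

\begin{corollary}\label{cor:price}
Consider a stable operating point with all $\kappa_i\ge0$, no loop flows, and line angles of at most $60^\circ$. After the phases are divided by $2\sqrt2$, criterion~\eqref{eq:edge} holds on every line for suitable weights. For every smaller divisor $C\ge1$, there is such an operating point for which the scaled point has no line-wise certificate at all.
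\end{corollary}

\begin{proof}
Combine lemma~\ref{lem:lines} with theorem~\ref{thm:main}(b) and with theorem~\ref{thm:sharp}(b) below.
\end{proof}

Finding the weights is a global computation. Once they are assigned, every check is local.

\subsection{A two-sided criterion for regions}

We now drop condition~\eqref{eq:alpha}. Instead, we assume that there are no shunts and that the voltages lie in a fixed band. Define
\[
\ell_e=B_e\frac{|V_i-V_j|^2}{v_iv_j},\qquad \ell_i=\frac12\sum_{e\ni i}\ell_e .
\]
Thus $\ell_e$ is the reactive loss of line $e$, referred to nominal voltage, and each end is charged half of it. Further, let
\[
S[g]=\sum_i\frac{g_i^2}{k_i}+\sum_eB_e(g_e^-)^2,\qquad\lambda=\max_{g\ne0}\frac{\sum_i\ell_ig_i^2}{S[g]} .
\]
The matrix $S$ contains only susceptances and droop gains.

\begin{theorem}\label{thm:band}
Suppose that there are no shunts, that $0.9\le v_i\le1.1$ at all buses, and that $|\theta_e|\le\gamma<\pi/2$ on all lines.
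\begin{enumerate}
\item If $\lambda\le\frac14\cos\gamma$, then $\Upsilon\succ0$ and the operating point is stable.
\item If the operating point is stable, then $\lambda<8$.
\item If $\lambda\le8$, then $\Upsilon$ becomes positive definite when all $\ln v_i$ and all $\theta_e$ are divided by $5$.
\end{enumerate}
\end{theorem}

\begin{proof}
For a line $(i,j)$ and a real vector $g$, put $G=g_ig_j$ and
\[
p=v_iv_j,\quad\nu=\frac{v_i}{v_j},\quad\eta=\frac{\nu+\nu^{-1}}2-1,\quad H=\frac{g_i^2}\nu+\nu g_j^2 .
\]
Then $0.81\le p\le1.21$, $0\le\eta\le2/99$ and $\ell_e=2B_e(y+\eta)$. We also have the identity
\begin{equation}
g_i^2/\nu^2+\nu^2g_j^2=2(1+\eta)H-g_i^2-g_j^2 .\label{eq:id}
\end{equation}
Without shunts, $R_i=1/k_i+2\sum_{e\ni i}B_ev_i^2$. We assign the term $2B_ev_i^2|z_i|^2$ to line $e$.

1) Let $z_i=g_i/v_i^2$, so that $z^+=(g_i/\nu+\nu g_j)/p$. By~\eqref{eq:id}, the contribution of a line to $\Upsilon[z]$ is
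\[
\frac{B_e(g^-)^2}{p\cos\theta}-\frac{\ell_e}{\cos\theta}\Big(\frac{g_i^2}{v_i^2}+\frac{g_j^2}{v_j^2}\Big).
\]
The contribution of bus $i$ is $g_i^2/(k_iv_i^4)$. If all voltages lie in $[v_-,v_+]$ with $v_+\ge1$, it follows that
\begin{equation}
\Upsilon[z]\ge\Big(\frac1{v_+^4}-\frac{2\lambda}{v_-^2\cos\gamma}\Big)S[g].\label{eq:suff}
\end{equation}
The claim follows from $0.9^2/(2\cdot1.1^4)>1/4$.

2) The maximum defining $\lambda$ is attained at some $g\ge0$. We modify~\eqref{eq:wave} to
\[
z_i=g_ie^{\jj\varphi_i}/v_i^2,\qquad x_i=1.9\,\jj\,g_ie^{\jj\varphi_i},
\]
and write $c=1.9\,p$, which lies in $[1.53,2.3]$. By~\eqref{eq:Xi} and~\eqref{eq:id}, a line contributes $B_eT/p$ to $\Xi[x,z]$, where
\begin{align*}
T={}&(1+c^2)\cos\theta\,\big((g^-)^2+2yG\big)+2(y-\eta\cos\theta)H\\
&-4c(1+\eta)G\sin^2\theta .
\end{align*}
Both $H$ and $\nu g_i^2+g_j^2/\nu$ are at least $2G$, and their sum is $2(1+\eta)(g_i^2+g_j^2)$. Hence
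\[
2G\le H\le2(1+\eta)(g^-)^2+(2+4\eta)G .
\]
We use the upper bound in $2yH$ and the lower bound in $-2\eta H\cos\theta$. With $f$ as in~\eqref{eq:f1}, this gives $T\le T_1(g^-)^2-T_2G$, where
\begin{align*}
T_1&=(1+c^2)(1-y)+4y(1+\eta),\\
T_2&=f+4\eta\big(1+(2c-3)y-cy^2\big).
\end{align*}
We have $2c\ge3$, $4\eta c\le2(c-1)^2$ and $4c-3-c^2\le1$. Therefore
\[
T_2\ge2y(4c-3-c^2)+4\eta\ge2(y+\eta)(4c-3-c^2).
\]
The function $(4c-3-c^2)/p=7.6-3/p-3.61p$ is concave and exceeds $3/4$ at $p=0.81$ and at $p=1.21$. So $B_eT_2/p\ge\frac34\ell_e$.

Now insert $2G=g_i^2+g_j^2-(g^-)^2$. The resulting coefficient of $B_e(g^-)^2$ is
\[
(1-y)\Big(\frac1p+3.61p\Big)+y\Big(\frac{4(1+\eta)}p+\frac34\Big)+\frac{3\eta}4<6,
\]
because the two large brackets are at most $5.2$ and $5.8$. The line thus contributes at most $6B_e(g^-)^2-\frac38\ell_e(g_i^2+g_j^2)$. Since also $v_i^{-4}<6$, we conclude that
\[
0<\Xi[x,z]\le6S[g]-\frac34\sum_i\ell_ig_i^2 .
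\]
Hence $\lambda<8$.

3) Let primes denote the scaled quantities. Since $\eta=\cosh(\ln\nu)-1$, we have $\eta'\le\eta/25$. By~\eqref{eq:theta-y}, $y'\le\theta^2/50\le\pi^2y/200$. Thus $\lambda'\le\pi^2\lambda/200<0.4$. The bracket in~\eqref{eq:suff} is positive for the scaled data, because $0.9^{2/5}\cos(\pi/10)/(2\cdot1.1^{4/5})>0.42$.
\end{proof}

The number $\lambda$ has a combinatorial counterpart. For a nonempty set $A$ of buses, let $\ell(A)=\sum_{i\in A}\ell_i$, and define
\[
\SC(A)=\min\{S[g]:g=1\text{ on }A\},\qquad\rho=\max_A\frac{\ell(A)}{\SC(A)} .
\]
If every inverter is replaced by a unit voltage source behind the reactance $k_i$, then $\SC(A)$ is the short-circuit power of a simultaneous fault at all buses of $A$. It is a small-signal measure of strength and ignores current limits.

\begin{corollary}\label{cor:region}
Under the hypotheses of theorem~\ref{thm:band}, the operating point is stable if $\ell(A)\le\frac1{16}\cos\gamma\;\SC(A)$ for every region $A$. It is not stable if $\ell(A)\ge8\SC(A)$ for some region $A$.
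\end{corollary}

\begin{proof}
It suffices to show $\rho\le\lambda\le4\rho$. Let $w_A$ be the minimizer that defines $\SC(A)$. Testing $\lambda$ with $w_A$ gives $\rho\le\lambda$.

Truncation shows that $0\le w_A\le1$. Hence the vector $Sw_A$ is nonnegative on $A$. It vanishes outside $A$ by minimality, and its entries sum to $\SC(A)$.

Let $g\ge0$ be nonzero. For $0<\tau<\max_ig_i$, put $A_\tau=\{i:g_i>\tau\}$, and define
\[
I=\int\tau\SC(A_\tau)\,d\tau,\qquad w=\int w_{A_\tau}\,d\tau .
\]
Since $g>\tau$ on $A_\tau$, we have $I\le g^\top Sw$. For $\sigma<\tau$ we have $w_{A_\sigma}^\top Sw_{A_\tau}=\SC(A_\tau)$, so $S[w]=2I$. The Cauchy--Schwarz inequality now gives $I\le2S[g]$. Finally,
\[
\sum_i\ell_ig_i^2=2\int\tau\,\ell(A_\tau)\,d\tau\le2\rho I\le4\rho S[g].\qedhere
\]
\end{proof}

The constants in theorem~\ref{thm:band} and corollary~\ref{cor:region} are not optimized, and the two thresholds are far apart. Their ratio, however, is the same for every network with the given $\gamma$.

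\section{Applications and Examples}\label{sec:examples}

\subsection{A weak corridor along a stiff backbone}

The worst case of theorem~\ref{thm:main} occurs when a chain of weakly regulated buses runs in parallel to a strong transmission line.

\begin{theorem}\label{thm:sharp}
In each of the following cases, there is a stable operating point for which $\Upsilon_t$ is not positive definite. The network is planar and shuntless, with degrees at most three and $v_i=1$, so that $\alpha=1$.
\begin{enumerate}
\item[(a)] Any $t$ with $(4+2\sqrt5)^{-1/2}<t\le1$, with arbitrarily small line angles.
\item[(b)] Any $t$ with $1/(2\sqrt2)<t\le1$, with no loop flows and arbitrarily small line angles.
\item[(c)] $t=(1+\beta\Theta^2)^{-1/2}$ and spread $\Theta$, for any fixed $0\le\beta<1$ and all sufficiently small $\Theta>0$.
\end{enumerate}
Moreover, among droop profiles that are scaled by a common factor, the ratio of the exact critical factor to the cycle-free critical factor is unbounded.
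\end{theorem}

\begin{proof}
All examples are ladders whose buses in column $m$ have phase $m\theta$, with $\theta>0$ small. The \emph{backbone} has line susceptances $M$ and droop gains $1/M$. The \emph{corridor} has line susceptances $1$ and droop gains $1/\varepsilon$. Each corridor bus is joined to the backbone bus of its column by a rung of susceptance $r>0$, whose line angle is zero.

We first work with $\varepsilon=0$. We show that $\Xi$ is positive definite modulo the phase shift, and that $\Upsilon_t[g]<0$ for the indicator vector $g$ of the corridor. The first property then holds for every $\varepsilon>0$, and the second for all small $\varepsilon>0$.

Write $\Xi=\Xi'+M\Xi''$, where $\Xi''$ is the form of the backbone with unit data. By~\eqref{eq:square}, with sums over the backbone,
\[
\Xi''\ge\cos\theta\sum_e|x_e^-+\tan\theta_e\,z_e^+|^2+(5-4\sec\theta)\sum_i|z_i|^2 .
\]
Remove the phase shift by fixing $x=0$ at one backbone bus. For $\sec\theta<5/4$, the form $\Xi''$ is positive semidefinite, and it vanishes exactly when $x=z=0$ on the backbone. If $\Xi'$ is positive definite on this subspace, then $\Xi'+M\Xi''\succ0$ for large $M$, by compactness of the unit sphere. We may therefore set $x=z=0$ on the backbone.

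\emph{Case (b).} The backbone is a path on the columns $0,\dots,J+1$, and the corridor is a path on the columns $1,\dots,J$. Two further unit lines join the ends of the corridor to the backbone buses $0$ and $J+1$. Extend the corridor variables by zero to all integers. By~\eqref{eq:split} and Parseval's identity, $\Xi'$ is positive definite if the symbol
\[
\begin{pmatrix}U&2\jj\sin\theta\sin\omega\\-2\jj\sin\theta\sin\omega&U+4y\end{pmatrix}
\]
is positive definite for every wave number $\omega$. Here $U=r+2\cos\theta\,(1-\cos\omega)>0$. Since $\sin^2\omega\le2(1-\cos\omega)=(U-r)\sec\theta$, the determinant is at least
\[
P(U)=U^2-4yU\sec\theta+4r\sin^2\theta\sec\theta .
\]
This polynomial is positive everywhere if $r>\tan^2(\theta/2)\sec\theta$. Choose $r=a\theta^2$ with $1/4<a<2t^2$. The condition then holds for small $\theta$, whatever the length $J$. On the other hand,
\[
\Upsilon_t[g]\le Ja\theta^2+2-2(J-1)t^2\theta^2,
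\]
which is negative for large $J$.

\emph{Case (a).} Let the backbone and the corridor be rings with $J$ columns, and let $\theta=2\pi/J$. The symbol is the same, but $\omega$ is now a multiple of $\theta$. Choose $r=a\theta^2$ with $\sqrt5-2<a<2t^2$. This is possible because $2/(4+2\sqrt5)=\sqrt5-2$.

At $\omega=0$, the symbol is diagonal and positive definite. All other wave numbers satisfy
\[
U\ge U_1=r+2y\cos\theta=(a+1)\theta^2+O(\theta^4).
\]
The minimum of $P$ lies at $2y\sec\theta=\theta^2+O(\theta^4)$, which is below $U_1$ for large $J$. Hence, for large $J$,
\[
P(U)\ge P(U_1)=(a^2+4a-1)\theta^4+O(\theta^6)>0 .
\]
At the same time, $\Upsilon_t[g]\le J(a-2t^2)\theta^2<0$.

\emph{Case (c).} Take two columns, so that the network is a single cycle of four buses, and let $\theta=\Theta$. In the sums and differences of the two corridor buses,
\begin{align*}
\Xi'={}&\tfrac r2(x^+)^2+\big(1+\tfrac r2\big)(z^-)^2+\big(\tfrac r2+\cos\theta\big)(x^-)^2\\
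&+2\sin\theta\,x^-z^++\big(\tfrac r2+y\big)(z^+)^2 .
\end{align*}
This form is positive definite exactly when $(r/2)^2+r/2>y$. Equivalently, $r/2$ must exceed a threshold that equals $\theta^2/2-\frac7{24}\theta^4+O(\theta^6)$. We have $\Upsilon_t[g]<0$ exactly when
\[
\frac r2<\sec(t\theta)-1=\frac{\theta^2}2+\Big(\frac5{24}-\frac\beta2\Big)\theta^4+O(\theta^6).
\]
For $\beta<1$ and small $\theta$, some $r$ meets both conditions.

\emph{Droop gains.} Fix one of these networks, together with $M$. Since $\Upsilon\preceq\Upsilon_t$ and $g$ vanishes on the backbone, there is a $k_0$ such that $\Upsilon\succ0$ fails whenever the corridor gain exceeds $k_0$, regardless of the backbone gains. Given any $k_1>0$, use the gain $\bar k$ on the corridor and $\bar k/(Mk_1)$ on the backbone. The grid is stable for all $\bar k\le k_1$, while the cycle-free criterion requires $\bar k\le k_0$.
\end{proof}

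In the ladder of case (b), all loaded lines have the same angle. Scaling the phases by $t$ therefore scales every active injection by exactly $\sin(t\theta)/\sin\theta$, which tends to $t$ as $\theta\to0$. In the limit, line-wise certificates admit only the fraction $1/(2\sqrt2)\approx35\%$ of the active power that this grid carries stably.

\subsection{The cycle contribution in compact grids}

The ladders of cases (a) and (b) accumulate a large total phase difference. Theorem~\ref{thm:main}(c) shows that a small spread rules out a large gap. For $\kappa_i\ge0$ and a spread of $30^\circ$, cycles add at most $13\%$ to the certified loading, on any graph.

The perturbation used in that case also gives a direct estimate. Without loop flows, insert $x_i=-2(\varphi_i-\varphi_0)z_i$ into~\eqref{eq:square}, with any reference phase $\varphi_0$. For real $z$, this yields
\begin{align*}
\Upsilon_{\rm cycle}[z]\le\sum_eK_e\cos\theta_e\Big(&(\tan\theta_e-\theta_e)z_e^+\\
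&-(\varphi_i+\varphi_j-2\varphi_0)z_e^-\Big)^2 .
\end{align*}
The first term in the bracket is cubic in the line angle. The second is small for modes that vary slowly, or that vary only where the phases are close to $\varphi_0$. This offers a mechanism for the observation in~\cite{bacic} that $\Upsilon_{\rm cycle}$ is small on the critical mode although its norm is not. We have not evaluated the bound on their test cases.

\subsection{Convexity of the energy function}

The model of~\cite{dlc} is shuntless. It has PQ buses, which correspond to $1/k_i=0$, and PV and slack buses, at which $v_i=1$ and $z_i=0$. With these conventions, $\Xi$ is the Hessian of the energy function in the coordinates $(\varphi,\ln v)$. The convex domain $\mathcal C$ of~\cite[Theorem~III.3]{dlc} is given by $|\varphi_i-\varphi_j|\le\pi/2$ on all lines and $\Upsilon\succeq0$.

\begin{corollary}
In the model of~\cite{dlc}, suppose that $0.9\le v_i\le1.1$ at all buses and $|\varphi_i-\varphi_j|<\pi/2$ on all lines. If the Hessian is positive semidefinite at $(\varphi,\ln v)$, then $\frac15(\varphi,\ln v)\in\mathcal C$.
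\end{corollary}

\begin{proof}
Repeat the proof of theorem~\ref{thm:band} with $g$ supported on the PQ buses. On these vectors $S$ is positive definite, because the network is connected and has a slack bus. Part 2) with $\Xi\succeq0$ gives $\lambda\le8$, and part 3) applies.
\end{proof}

Within this voltage band, the gap left open in~\cite[Remark~3]{dlc} is thus bounded by an absolute constant.

\section{Conclusion}

For lossless grids with passive droop-controlled inverters, the cycle-free stability criterion has a converse on every topology. With nonnegative nodal stiffness, cycles extend the admissible line angles by a factor of at most $(4+2\sqrt5)^{1/2}$. Without loop flows and up to $60^\circ$, the factor is $2\sqrt2$. Ladder networks approach both values, so a small cycle contribution cannot be taken for granted in a grid code. In terms of loading, it is guaranteed when the phase spread is small. For shuntless grids within a $10\%$ voltage band and with line angles bounded away from $90^\circ$, regional ratios of reactive losses to short-circuit power decide stability up to constant factors.

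Our bounds concern scaled voltage profiles. They do not cover scaled injections with a re-solved nonlinear power flow. That question, the optimal constants of the regional criterion, and the extension to lossy lines remain open.

\end{document}
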